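\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\J}{\mathcal J}
\newcommand{\tX}{\widetilde X}
\newcommand{\tK}{\widetilde K}

\title{Comparison, decoupling and Bernstein type inequalities for sums of selections of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A statistic of order $k$ of a uniform permutation $\pi$ of $\{1,\ldots,n\}$ is a sum of array entries $a_{i_1,\pi(i_1),\ldots,i_k,\pi(i_k)}$. Every such statistic is a sum of degenerate ones. We prove that, when an even convex function of a degenerate statistic is bounded from above in expectation, $\pi$ may be replaced by $n$ independent uniform values at the price of a factor $2\cdot 41^k$ in the statistic. This holds for vector valued arrays and for all orders at once, and exponential growth in $k$ is necessary. For doubly degenerate arrays and $n\ge 4k$ we also prove two-sided decoupling and randomization inequalities, with constants depending only on $k$. We deduce a Bernstein type inequality and, for $n\ge4k$, a two-sided Rosenthal inequality in every order.
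\end{abstract}

\section{Selections and Concentration Inequalities}

Let $\pi$ be uniform on the set $S_n$ of permutations of $[n]=\{1,\ldots,n\}$. We identify a function with its graph, a set of cells of $[n]^2$. A \emph{selection} is a set of cells with no two in the same row or column. An \emph{array} is a family $a=\{a_m\}$, indexed by the selections, with entries in a real vector space $V$. We study the statistic
\begin{equation}\label{def:T}
T_a(\pi):=\sum_{m\subseteq\pi}a_m .
\end{equation}
The array has \emph{order $k$} if $a_m=0$ for $|m|\ne k$, and \emph{order at most $k$} if $a_m=0$ for $|m|>k$.

Order one gives Hoeffding's statistic $\sum_i a_{i,\pi(i)}$ \cite{Hoe51}. Bernstein and Bennett type bounds for it are due to Chatterjee \cite{Cha07}, Bercu, Delyon and Rio \cite{BDR}, Albert \cite{Alb} and Polaczyk \cite{Pol}, among others. Banerjee and Sordello \cite{BS} treated the three dimensional sum $\sum_i a_{i,\sigma(i),\pi(i)}$, and Cheng and Barber \cite{CB} treated mode-exchangeable tensors. In both cases the statistic has order one in each of several permutations. Order two contains the Mantel statistic $\sum_{i\ne j}b_{ij}c_{\pi(i)\pi(j)}$ and Kendall's tau. For this order Zou, Xu, Ding and Han \cite{ZXDH} introduced a version of decoupling and randomization, and obtained Hanson--Wright and Bennett inequalities.

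For independent variables the corresponding theory is available in every order \cite{dlP,GLZ,Ada}. The classical link between the two settings is the following theorem. Throughout, $g(1),\ldots,g(n)$ are independent and uniform on $[n]$.

\begin{theorem}[Hoeffding \cite{Hoe63}]
If $x_1,\ldots,x_n\in\R$, $s\le n$ and $\Phi:\R\to\R$ is convex, then
\[
\E\Phi\Big(\sum_{i\le s}x_{\pi(i)}\Big)\le \E\Phi\Big(\sum_{i\le s}x_{g(i)}\Big).
\]
\end{theorem}

\noindent
Our first result is a comparison of this kind for arbitrary functions of $\pi$. Call $a$ \emph{degenerate} if
\begin{equation}\label{def:deg}
\sum_{j\text{ not a column of }m}a_{m\cup\{(i,j)\}}=0
\end{equation}
for every selection $m$ and every row $i$ not used by $m$. Call it \emph{doubly degenerate} if this also holds with rows and columns exchanged. These conditions are a normalization: by Proposition \ref{prop:dec}, every function on $S_n$ equals $T_a$ for a doubly degenerate $a$. We define $T_a(g)$ by (\ref{def:T}), still summing over selections only, and we put $a^{(\rho)}_m:=\rho^{|m|}a_m$.

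\begin{theorem}\label{thm:comp}
Let $a$ be degenerate, $\Phi:V\to\R$ even and convex, and $0\le\rho\le 1/41$. Then
\begin{equation}\label{eq:comp}
\E\Phi\big(T_{a^{(\rho)}}(\pi)\big)\le\E\Phi\big(2T_a(g)\big).
\end{equation}
In particular, if $a$ has order $k$, then $\E\Phi(T_a(\pi))\le\E\Phi(2\cdot41^k\,T_a(g))$.
\end{theorem}

\noindent
The number $1/41$ cannot be replaced by one larger than $1/e$, and no reverse inequality holds (Remark \ref{rem:sharp}). For a two-sided comparison we use independent \emph{permutations}. Given $a$ of order $k$ and cells $e_1,\ldots,e_k$, let $\hat a(e_1,\ldots,e_k)=a_{\{e_1,\ldots,e_k\}}$ if the cells form a selection of size $k$, and let it be $0$ otherwise. For $n\times n$ matrices set
\[
A(x_1,\ldots,x_k):=\frac1{k!}\sum_{e_1,\ldots,e_k}\hat a(e_1,\ldots,e_k)\,x_1(e_1)\cdots x_k(e_k),\qquad A(x):=A(x,\ldots,x).
\]
Let $X$ be the permutation matrix of $\pi$, so that $T_a(\pi)=A(X)$. Let $\tX$ be obtained by multiplying the rows of $X$ by independent uniform signs. We write $X_r$ and $\tX_r$ for independent copies. The letters $C_k,c_k$ denote positive constants depending only on $k$, and $U\preceq_k W$ means that $\E\Phi(U)\le\E\Phi(C_kW)$ for all even convex $\Phi:V\to\R$.

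\begin{theorem}\label{thm:dec}
Let $k\ge1$, $n\ge4k$, and let $a$ be doubly degenerate.
\begin{enumerate}
\item[(i)] If $a$ has order at most $k$ and $a_j$ is its part of order $j$, then $T_{a_j}(\pi)\preceq_k T_a(\pi)$.
\item[(ii)] If $a$ has order $k$, then
\[
A(X)\preceq_k A(\tX)\preceq_k A(\tX_1,\ldots,\tX_k)\preceq_k A(X_1,\ldots,X_k)\preceq_k A(X).
\]
\end{enumerate}
\end{theorem}

\noindent
To state the consequences for real arrays, let $\mu$ give mass $1/n$ to each cell. For a function $h$ of $k$ cells and a partition $\J$ of a set $I\subseteq[k]$, put
\[
\|h\|_\J:=\max_{(e_r)_{r\notin I}}\ \sup\Big\{\int h\prod_{J\in\J}f_J\big((e_r)_{r\in J}\big)\,d\mu^{I}\ :\ \|f_J\|_{L^2(\mu^J)}\le1\Big\},
\]
with $\|h\|_\J=\max|h|$ when $I=\emptyset$. Let $\gamma(\J):=k-|I|+|\J|/2$. Finally set
\[
R_p(a):=\bigg(\sum_m n^{-|m|}\Big(\sum_{m'\supseteq m}n^{|m|-|m'|}\,a_{m'}^2\Big)^{p/2}\bigg)^{1/p}.
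\]

\begin{theorem}\label{thm:bern}
Let $a$ be real and degenerate, and let $k\ge1$.
\begin{enumerate}
\item[(i)] If $a$ has order $k$, then for $t>0$
\begin{equation}\label{eq:bern}
\P\big(|T_a(\pi)|\ge t\big)\le2\exp\bigg\{-c_k\min_{I,\J}\Big(\frac t{\|\hat a\|_\J}\Big)^{1/\gamma(\J)}\bigg\}.
\end{equation}
\item[(ii)] If $p\ge2$ and $\rho=1/(82p)$, then $\|T_{a^{(\rho)}}(\pi)\|_p\le2R_p(a)$. If moreover $a$ is doubly degenerate of order at most $k$ and $n\ge4k$, then
\begin{equation}\label{eq:ros}
c_kR_p(a)\le\|T_a(\pi)\|_p\le2(82p)^kR_p(a).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent
The Gaussian term in (\ref{eq:bern}) comes from $\J=\{[k]\}$. For doubly degenerate $a$ and $n\ge4k$, this squared norm is comparable to the variance of $T_a(\pi)$, by Proposition \ref{prop:dec}.

For example, let $b,c$ be symmetric matrices with zero diagonal and zero row sums, and let $r(b)$ be the largest Euclidean norm of a row of $b$. Then the Mantel statistic exceeds $t$ in absolute value with probability at most
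\[
2\exp\bigg\{-c_2\min\bigg(\frac{n^2t^2}{\|b\|_F^2\|c\|_F^2},\ \frac{nt}{\|b\|_{op}\|c\|_{op}},\ \Big(\frac{\sqrt n\,t}{r(b)r(c)}\Big)^{2/3},\ \Big(\frac t{\max|b_{ij}|\max|c_{ij}|}\Big)^{1/2}\bigg)\bigg\}.
\]
Statistics of several permutations are covered in Remark \ref{rem:several}.

The closest earlier work in general order is on hypercontractivity. Filmus, Kindler, Lifshitz and Minzer \cite{FKLM} and Keevash and Lifshitz \cite{KL} couple $S_n$ with a product space, and the idea of transferring inequalities through such a coupling is taken from them. They obtain $L^2$ to $L^p$ bounds for global functions, using operators whose eigenvalues on low degrees have to be estimated. Our transfer multiplies order $k$ by exactly $\rho^k$. This is what allows arbitrary even convex functions and vector valued arrays. Degenerate representations are analogues of the decompositions in \cite{BG,FM}. To our knowledge, Theorems \ref{thm:comp} and \ref{thm:dec} are the first comparison and two-sided decoupling theorems for permutation statistics of arbitrary order.

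\section{On degenerate arrays and convex domination}

We write $(n)_l=n(n-1)\cdots(n-l+1)$, and we use the bound $(n)_l\ge(n/e)^l$ for $l\le n$. A selection $K$ is identified with its zero-one matrix. We let $J(K)$ be the zero-one matrix of all cells whose row and column are both used by $K$. For $a$ of order $k$ put
\[
D_l(K):=\binom kl A\big(K^{k-l},J(K)^l\big),
\]
where exponents indicate repeated arguments. Thus $D_0(K)=A(K)$. If $|K|<k$, then every $D_l(K)$ is zero. If $|K|=k$, then $D_l(K)$ is a sum of $(k)_l$ entries of $a$, one for each way of choosing $l$ cells of $K$ and permuting their columns. For $n\ge4k$ we have
\begin{equation}\label{eq:small}
\sum_{l=1}^k\frac{(k)_l}{(n-k)_l}\le\sum_{l\ge1}\Big(\frac k{n-k}\Big)^l=\frac k{n-2k}\le\frac12 .
\end{equation}

\begin{proposition}\label{prop:dec}
Every statistic of order at most $k$ equals $T_a$ on $S_n$ for a doubly degenerate $a$ of order at most $k$. If $a$ is doubly degenerate of order $k$ and $K$ is a selection of size $t$, then
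\begin{equation}\label{eq:cond}
\E[A(X)\mid K\subseteq\pi]=\sum_{l=0}^{\min(k,n-t)}\frac{D_l(K)}{(n-t)_l}.
\end{equation}
Real doubly degenerate statistics of different orders are orthogonal. For order $k\ge1$ and $n\ge4k$, the variance lies between $\frac12$ and $\frac32$ times $\sum_ma_m^2/(n)_k$.
\end{proposition}

\begin{proof}
Among real arrays of order $k$, the doubly degenerate ones are the orthogonal complement of the arrays $\sum_j\delta_{m\cup\{(i,j)\}}$ and $\sum_i\delta_{m\cup\{(i,j)\}}$ with $|m|=k-1$. Each of these has statistic $\ind(m\subseteq\pi)$, which has order $k-1$. Induction gives the representation. It is linear in the array, so it applies to any $V$.

Given $K\subseteq\pi$, each selection of size $l$ in the unused rows and columns lies in $\pi$ with probability $1/(n-t)_l$. This gives (\ref{eq:cond}) with $(\ind-u)(\ind-v)^T$ in place of $J(K)=uv^T$, where $u,v$ are the indicator vectors of the rows and columns of $K$. Double degeneracy says that $A$ vanishes when one argument has the form $u\ind^T$ or $\ind v^T$, for any vectors $u,v$. Hence the two expressions agree.

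For $t<k$ the right side of (\ref{eq:cond}) is zero, which proves orthogonality. Taking $t=k$ gives
\[
\E T_a(\pi)^2=\frac1{(n)_k}\sum_ma_m\sum_l\frac{D_l(m)}{(n-k)_l}.
\]
The map $a\mapsto D_l$ has a symmetric nonnegative matrix with row sums $(k)_l$, so its operator norm is at most $(k)_l$. The variance bound follows from (\ref{eq:small}).
\end{proof}

It is convenient to express convex domination through a seminorm.

\begin{definition}
Fix an even convex $\Phi:V\to\R$ and a number $\lambda>\Phi(0)$. For a random variable $U$ with finitely many values, put
\[
\|U\|:=\inf\{c>0:\ \E\Phi(U/c)\le\lambda\}.
\]
\end{definition}

\noindent
This is a seminorm which depends only on the law of $U$. If $\|U\|\le C\|W\|$ for every $\lambda$, then $\E\Phi(U)\le\E\Phi(CW)$, as one sees by letting $\lambda$ decrease to $\E\Phi(CW)$. We use four rules.
\begin{itemize}
\item Conditional expectation does not increase the seminorm.
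\item If $\xi$ is any real random variable with $|\xi|\le1$, then $\|\xi U\|\le\|U\|$.
\item A mixture of laws of seminorm at most $c$ has seminorm at most $c$.
\item (Interpolation.) Let $Q$ be a polynomial of degree at most $2k$ with random coefficients, and suppose $\|Q(q)\|\le c$ for $q\in[0,\frac12]$. Then every coefficient of $Q$, and also $Q(1)$, has seminorm at most $C_kc$.
\end{itemize}
The first three follow from the convexity and evenness of $\Phi$. The last follows from Lagrange's formula and is a standard device in decoupling \cite{Kwa}.

From the independent theory we need the following results.

\begin{lemma}[de la Pe\~na \cite{dlP}, Adamczak \cite{Ada}]\label{lem:iid}
Let $h$ be a real function of $k$ cells, let $g_1,\ldots,g_k$ be independent copies of $g$, and put
\[
Z=\sum_{i_1,\ldots,i_k}h\big((i_1,g_1(i_1)),\ldots,(i_k,g_k(i_k))\big).
\]
Let $p\ge2$.
\begin{enumerate}
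\item[(a)] If $h$ vanishes when two cells share a row, then the same sum with $g_1=\cdots=g_k=g$ has $L^p$ norm at most $C_k\|Z\|_p$.
\item[(b)] If $h$ sums to zero over the column of any one cell, then $\|Z\|_p\le C_k\sum_{I,\J}p^{\gamma(\J)}\|h\|_\J$.
\end{enumerate}
\end{lemma}

\section{Plan of the Proofs}

For Theorem \ref{thm:comp} we build a sample with replacement which agrees with $\pi$ on a random set of rows. Degeneracy removes a term of the statistic as soon as one of its other rows has a uniform value. The difficulty is that the other rows may favour, or avoid, the values already kept. We therefore give each value a Poisson number of occurrences and keep at most one of them. The rule is chosen so that the expected number of remaining occurrences does not depend on whether one was kept. A selection uses each value at most once, so this first moment condition gives exact cancellation in every order. The event that there are more than $n$ occurrences is estimated separately.

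For Theorem \ref{thm:dec} the main step is to bound the statistic of a small random selection by that of the whole permutation. In (\ref{eq:cond}) the former appears together with the error terms $D_l$. We express these errors through statistics of other random selections, by rematching cells and interpolating. For selections of size $\delta n$ the errors carry a factor $\delta$ and can be absorbed. Polarization and a random colouring of rows and columns then give decoupling.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
For $I\subseteq[n]$, let $h_I(g)=a_{g|_I}$ if $g$ is injective on $I$, and $h_I(g)=0$ otherwise. By (\ref{def:deg}), $h_I$ has mean zero in each variable $g(i)$ with $i\in I$. Hence for $D\subseteq[n]$
\begin{equation}\label{eq:restr}
T_a(g|_D)=\E\big[T_a(g)\,\big|\,g|_D\big],\qquad\text{and so}\qquad\|T_a(g|_D)\|\le\|T_a(g)\|.
\end{equation}
By inclusion and exclusion, $\|h_I(g)\|\le2^{|I|}\|T_a(g)\|$. Moreover $h_I(g)$ has the law of $\eta\,h_I(\pi)$, where $\eta$ is an independent Bernoulli variable with mean $(n)_{|I|}/n^{|I|}\ge e^{-|I|}$. For a selection $m$ with row set $I$, the selection $\pi m:=\{(i,\pi(j)):(i,j)\in m\}$ has the law of $\pi|_I$. Averaging over $\eta$, we obtain
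\begin{equation}\label{eq:entry}
\|a_{\pi m}\|\le(2e)^{|m|}\,\|T_a(g)\|.
\end{equation}

Put
\[
\theta=\frac1{20},\qquad x=1-\frac\theta{e^\theta-1}=0.0247\ldots,
\]
so that $1/41<x<1-e^{-\theta}$. Let $(N_j,B_j)$, $j\in[n]$, be independent pairs, independent of $\pi$. Here $N_j$ is Poisson with mean $\theta$, and $B_j$ is the product of $\ind(N_j\ge1)$ and an independent Bernoulli variable, chosen so that $\P(B_j=1)=x$. Think of $N_j$ balls in urn $j$, of which $B_j$ are kept and $M_j=N_j-B_j$ remain. The choice of $x$ gives
\[
\E[M_j\mid B_j=1]=\frac\theta{1-e^{-\theta}}-1=\theta-x=\E M_j,
\]
and therefore
\begin{equation}\label{eq:bal}
\E[M_j\mid B_j]=\theta-x.
\end{equation}
Let $S=\{j:B_j=1\}$, $s=|S|$ and $N=\sum_jN_j$. For a selection $m$ with $l$ rows outside $S$, define
\[
w(m):=\frac1{(n-s)_l}\prod_{(i,j)\in m,\ i\in S}\ind(j=i)\prod_{(i,j)\in m,\ i\notin S}M_j,
\]
and put $\Theta:=\sum_mw(m)\,a_{\pi m}$.

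The columns of $m$ are distinct. By (\ref{eq:bal}), the second product therefore has conditional mean $(\theta-x)^l$ given $S$, whatever these columns are. If $l\ge1$, summing over the column of one row outside $S$ gives zero by (\ref{def:deg}). Thus $\E[\Theta\mid\pi,S]=T_a(\pi|_S)$, and
\begin{equation}\label{eq:exact}
\E[\Theta\mid\pi]=T_{a^{(x)}}(\pi).
\end{equation}

On the event $N\le n$, define a partial map $\phi$ from $[n]$ to $[n]$, independently of $\pi$, as follows. Set $\phi(i)=i$ for $i\in S$. Assign the $N-s$ remaining balls to distinct rows outside $S$, uniformly at random, and set $\phi(i)=j$ if row $i$ receives a ball from urn $j$. Given the pairs $(N_j,B_j)$, the probability that $m\subseteq\phi$ is $w(m)$. So on this event $\Theta$ is a conditional expectation of $T_a(\pi\circ\phi)$.

Condition on $N=t\le n$. The law of $\phi$ is invariant under conjugation, so the law of $\pi\circ\phi$ is invariant under separate permutations of rows and columns. The orbits of this action are determined by the multiset of fibre sizes. For $\pi\circ\phi$ this multiset is that of a multinomial vector with $t$ trials and equal probabilities. Hence $\pi\circ\phi$ has the law of $g|_D$, where $D$ is an independent uniform set of size $t$. By (\ref{eq:restr}),
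\begin{equation}\label{eq:main}
\big\|\E[\Theta\,\ind(N\le n)\mid\pi]\big\|\le\|T_a(g)\|.
\end{equation}

For the complementary event, note that $l$ given columns can be assigned rows outside $S$ in $(n-s)_l$ ways. So for $z\ge0$
\[
\sum_mw(m)z^{|m|}\le(1+z)^s\prod_j(1+zM_j)\le(1+z)^N.
\]
By (\ref{eq:entry}) and the triangle inequality,
\begin{equation}\label{eq:over}
\big\|\E[\Theta\,\ind(N>n)\mid\pi]\big\|\le\E\big[(1+2e)^N\ind(N>n)\big]\,\|T_a(g)\|.
\end{equation}
Since $N$ is Poisson with mean $n/20$, the expectation on the right is at most
\[
\Big(\frac{1+2e}{20}\Big)^n\E20^N=\Big(\frac{1+2e}{20}\,e^{19/20}\Big)^n<1.
\]
Now (\ref{eq:exact}), (\ref{eq:main}) and (\ref{eq:over}) prove (\ref{eq:comp}) for $\rho=x$.

For $\rho<x$, apply this to $a^{(q)}$ with $q=\rho/x$. The statistic $T_{a^{(q)}}(g)$ is the average of $T_a(g|_D)$ over a set $D$ containing each row independently with probability $q$. So its seminorm is at most $\|T_a(g)\|$.
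\end{proof}

\begin{remark}\label{rem:sharp}
For $|m|=n-1$, let $a_m$ be the sign of the permutation containing $m$. This array of order $n-1$ is doubly degenerate. We have $|T_a(\pi)|=n$, while $\E|T_a(g)|\le n\cdot n!/n^{n-1}$. Hence (\ref{eq:comp}) fails for large $n$ if $\rho>1/e$.

Next let $n$ be even and $a_{i,j}=u_iv_j$, where $u\in\{-1,1\}^n$ has sum zero and $v=(1,-1,0,\ldots,0)$. Then $|T_a(\pi)|\le2$, while $T_a(g)$ can equal $n$. So the comparison cannot be reversed with a constant independent of $n$, even in order one.
\end{remark}

We turn to Theorem \ref{thm:dec}. Let $K_t$ denote a uniform selection of size $t$. A random selection whose law is invariant under row and column permutations is a mixture of the $K_t$. We call such a selection \emph{invariant}.

\begin{proposition}\label{prop:rematch}
Let $a$ have order $k$, and suppose that $\|A(K_t)\|\le\psi$ for all $t\le s$. Then $\|D_l(K_t)\|\le C_ks^l\psi$ for all $t\le s$ and $1\le l\le k$.
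\end{proposition}

\begin{proof}
Write $K=K_t$ and fix $p\in[0,\frac12]$. Independently, put each cell of $K$ in a set $F$ with probability $\frac12$, in a set $G$ with probability $p$, and in neither otherwise. Let $F_q$ retain each cell of $F$ independently with probability $q$. Let $G'$ be a uniform bijection between the rows and the columns of $G$.

The selection $F_q+G'$ is invariant and has size at most $s$, so $\|A(F_q+G')\|\le\psi$. Also
\[
\E[A(F_q+G')\mid F,G]=\sum_{l\le\min(k,|G|)}\binom kl\frac{q^{k-l}}{(|G|)_l}\,A\big(F^{k-l},J(G)^l\big).
\]
We interpolate in $q$ and multiply the coefficient of $q^{k-l}$ by $(|G|)_l\le s^l$. Since $A(F^{k-l},J(G)^l)=0$ when $l>|G|$, this gives
\[
\big\|A\big(F^{k-l},J(G)^l\big)\big\|\le C_ks^l\psi .
\]

Consider a nonzero term in the expansion of $A(K^{k-l},J(K)^l)$. Its last $l$ cells use rows and columns belonging to some number $r\le2l$ of cells of $K$. None of these $r$ cells is among the first $k-l$ cells of the term, because the term is a selection. So the term occurs in $A(F^{k-l},J(G)^l)$ with probability $2^{l-k}p^r$. It follows that
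\[
Q(p):=2^{k-l}\,\E\big[A\big(F^{k-l},J(G)^l\big)\,\big|\,K\big]
\]
is a polynomial of degree at most $2k$, whose value at $1$ is $A(K^{k-l},J(K)^l)$. Interpolation in $p$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:thin}
Let $n\ge4k$. There is an integer $s$ with $\max(k,c_kn)\le s\le n/4$ and the following property. If $a$ is doubly degenerate of order at most $k$, and $A_j$ is the form of its part of order $j$, then
\[
\psi:=\max_{j\le k}\max_{t\le s}\|A_j(K_t)\|\le C_k\Big\|\sum_jA_j(W)\Big\|
\]
both for $W=X$ and for $W=\tX$.
\end{proposition}

\begin{proof}
Write $T=\sum_jA_j(W)$ and let $t\le n/4$. Let $\mathcal E$ be the event that at least $n/2$ rows of $W$ have positive sign, so that $\P(\mathcal E)\ge\frac12$. On $\mathcal E$, choose $t$ of the positive rows uniformly. Otherwise choose $t$ of all the rows uniformly. Let $K$ be the restriction of $\pi$ to the chosen rows. It has the law of $K_t$ and is independent of $\mathcal E$.

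Given $K$, the rest of $\pi$ is uniform and independent of the signs, and the signs of the other rows are exchangeable. Let $\beta_l\in[-1,1]$ be the mean of the product of $l$ of these signs, given $K$ and $\mathcal E$. The proof of (\ref{eq:cond}) yields
\begin{equation}\label{eq:signed}
\frac{\E[T\,\ind_{\mathcal E}\mid K]}{\P(\mathcal E)}=\sum_jA_j(K)+\sum_j\sum_{l=1}^j\frac{\beta_l}{(n-t)_l}\,D_{j,l}(K),
\end{equation}
where $D_{j,l}$ is the quantity $D_l$ for the form $A_j$. The left side has seminorm at most $2\|T\|$. Let $\delta\in(0,\frac14]$ be a constant depending on $k$, to be chosen.

Suppose first that $\delta n\ge k$, and take $s=\lfloor\delta n\rfloor$. Since $(n-t)_l\ge(n/2)^l$, Proposition \ref{prop:rematch} and (\ref{eq:signed}) give
\[
\Big\|\sum_jA_j(K_t)\Big\|\le2\|T\|+C_k\delta\psi\qquad(t\le s).
\]
Retaining each cell with probability $q$ and averaging, we get the same bound for $\sum_jq^jA_j(K_t)$. By interpolation, $\psi\le C_k(\|T\|+\delta\psi)$, with $C_k$ independent of $\delta$. We fix $\delta$ so that $C_k\delta\le\frac12$, and the claim follows.

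If $\delta n<k$, take $s=k$ and put $\alpha_j=\|A_j(K_j)\|$. Apply (\ref{eq:signed}) with $t=j$, listing the cells of $K$ in random order. The terms of order above $j$ vanish. Those of order $i<j$ are sums of at most $C_k$ variables with the law of $A_i(K_i)$, with coefficients in $[-1,1]$. The error terms of order $j$ have total seminorm at most $\alpha_j/2$, by (\ref{eq:small}). Hence
\[
\alpha_j\le4\|T\|+C_k\sum_{i<j}\alpha_i .
\]
Induction gives $\alpha_j\le C_k\|T\|$, and finally $\psi\le2^k\max_j\alpha_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Take $s$ and $\psi$ from Proposition \ref{prop:thin}. If $K$ is a uniform subset of $\pi$ of size $s$, then
\[
\E[A_j(K)\mid\pi]=\frac{(s)_j}{(n)_j}A_j(X),
\]
and the factor is at least $c_k$. Thus $\|A_j(X)\|\le C_k\psi$. Proposition \ref{prop:thin} now gives (i) and the first comparison in (ii). From here on $a$ has order $k$.

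For the last comparison we prove more, namely
\begin{equation}\label{eq:up}
\|A(X_1,\ldots,X_k)\|+\|A(\tX_1,\ldots,\tX_k)\|\le C_k\psi\le C_k\|A(X)\|.
\end{equation}
Let $L_1,\ldots,L_k$ be independent uniform selections of given sizes, each at most $b=\lfloor s/k\rfloor$. Colour all rows and columns independently and uniformly with colours from $[k]$. Let $L_r'$ consist of the cells of $L_r$ whose row and column both have colour $r$. Every union of some of the $L'_r$ is an invariant selection of size at most $s$. The polarization identity
\[
k!\,A(L_1',\ldots,L_k')=\sum_{I\subseteq[k]}(-1)^{k-|I|}A\Big(\sum_{r\in I}L'_r\Big)
\]
shows that $\|A(L'_1,\ldots,L'_k)\|\le2^k\psi$. Each nonzero term of $A(L_1,\ldots,L_k)$ involves $k$ distinct rows and $k$ distinct columns, so it survives the colouring with probability $k^{-2k}$. Averaging over the colours gives $\|A(L_1,\ldots,L_k)\|\le C_k\psi$.

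Now list the positive cells of $\tX_r$ in random order and cut the list into pieces of length $b$, the last one possibly shorter. Do the same with the negative cells. There are at most $C_k$ pieces. Given the numbers of positive signs, each piece is a uniform selection, and pieces with different $r$ are independent. Multilinearity gives $\|A(\tX_1,\ldots,\tX_k)\|\le C_k\psi$. The same argument applies without signs, and (\ref{eq:up}) follows.

For the third comparison, fix all arguments of $A$ but one. What remains is the form of a doubly degenerate array of order one. By (\ref{eq:up}) with $k=1$, the signs in this argument can be removed inside $\E\Phi$ at the cost of a constant factor. We do this in each argument in turn.

For the second comparison, colour the rows and columns as above. Let $\tK_r$ be the part of $\tX_r$, with its signs, whose rows and columns have colour $r$. Averaging over all other signs shows that
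\[
\|A(\tK_1,\ldots,\tK_k)\|\le\|A(\tX_1,\ldots,\tX_k)\|.
\]
Complete $\tK_1+\cdots+\tK_k$ uniformly at random to a signed permutation matrix $Y$. The construction is invariant under row permutations, column permutations and sign changes of rows. This group is transitive on signed permutation matrices, and the stabilizer of one matrix permutes its nonzero cells arbitrarily. Therefore $Y$ has the law of $\tX$, and
\[
\E[A(\tK_1,\ldots,\tK_k)\mid Y]=\frac{\E\prod_r|\tK_r|}{(n)_k}\,A(Y)=\frac{(n)_k}{(nk^2)^k}\,A(Y),
\]
where $|\tK_r|$ is the number of nonzero cells. Here we used that there are $(n)_k^2$ ordered selections $(e_1,\ldots,e_k)$, and that each satisfies $e_r\in\tK_r$ for all $r$ with probability $(nk^2)^{-k}$. The last factor is at least $(ek^2)^{-k}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}]
For (i), the function $\hat a$ satisfies the hypotheses of both parts of Lemma \ref{lem:iid}. With Theorem \ref{thm:comp} we get
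\[
\|T_a(\pi)\|_p\le C_k\sum_{I,\J}p^{\gamma(\J)}\|\hat a\|_\J\qquad(p\ge2).
\]
Take $p$ to be a sufficiently small multiple of the minimum in (\ref{eq:bern}), so that the right side is at most $t/e$. If $p\ge2$, Markov's inequality bounds the probability by $e^{-p}$. For every value of $p$, the probability is therefore at most $2e^{-p/3}$.

For (ii), we first prove an inequality for independent variables. It is a form of the hypercontractive inequality of Keevash, Lifshitz, Long and Minzer \cite{KLLM}. Put $q=1/(2p)$. In a Hilbert space, the second order Taylor remainder of $|u+y|^p$ at $y=0$ is at most
\[
\frac{p^2}2|y|^2(|u|+|y|)^{p-2}\le\frac{ep^2}2|y|^2|u|^{p-2}+(2p|y|)^p,
\]
as one checks separately for $|y|\le|u|/p$ and $|y|>|u|/p$. For a centred random vector $Y$ it follows that
\begin{equation}\label{eq:one}
\E|u+qY|^p\le|u|^p+\frac e8|u|^{p-2}\E|Y|^2+\E|Y|^p\le\big(|u|^2+\E|Y|^2\big)^{p/2}+\E|Y|^p.
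\end{equation}
Let $\E_i$ average over $g(i)$, and write $\Delta_i=\mathrm{Id}-\E_i$, with $\E_S$ and $\Delta_S$ the products over $i\in S$. For every Hilbert space valued function $F$ of $g$,
\begin{equation}\label{eq:tens}
\E\Big|\prod_i(\E_i+q\Delta_i)F\Big|^p\le\sum_{S\subseteq[n]}\E\big(\E_{S^c}|\Delta_SF|^2\big)^{p/2}.
\end{equation}
This follows by induction on the number of variables. Apply (\ref{eq:one}) in the last variable. To the first resulting term, apply the induction hypothesis in the Hilbert space of square integrable functions of that variable. To the second, apply it to $\Delta_nF$ with the last variable fixed.

For $F=T_a(g)=\sum_Ih_I(g)$, the left side of (\ref{eq:tens}) is $\E|T_{a^{(q)}}(g)|^p$. Moreover $\Delta_SF=\sum_{I\supseteq S}h_I$, and these terms are orthogonal given $g|_S$. So the right side is $R_p(a)^p$. Theorem \ref{thm:comp} gives the first assertion of (ii). Applying it to $a^{(82p)}$ gives the upper bound in (\ref{eq:ros}).

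For the lower bound, Theorem \ref{thm:dec}(i) and the triangle inequality for $R_p$ reduce us to a single order, which we call $k$. Order zero is trivial. By Theorem \ref{thm:dec}(ii), and Jensen's inequality for the signs,
\[
\E|T_a(\pi)|^p\ge c_k^p\,\E\Big(\sum_{e_1,\ldots,e_k}\hat a(e_1,\ldots,e_k)^2X_1(e_1)\cdots X_k(e_k)\Big)^{p/2}.
\]
Fix $0\le j\le k$. Apply Jensen's inequality in $X_{j+1},\ldots,X_k$, and then use $(\sum y_i)^{p/2}\ge\sum y_i^{p/2}$ for $y_i\ge0$. The last expectation is then at least
\[
\sum_{e_1,\ldots,e_j}n^{-j}\Big(n^{j-k}\sum_{e_{j+1},\ldots,e_k}\hat a(e_1,\ldots,e_k)^2\Big)^{p/2}.
\]
This is at least the contribution of the selections of size $j$ to $R_p(a)^p$. Summing over $j$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:several}
Let $\pi_1,\ldots,\pi_r$ be independent uniform permutations, and consider
\[
\sum_{m_1\subseteq\pi_1,\ldots,m_r\subseteq\pi_r}a_{m_1,\ldots,m_r},
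\]
with $a$ degenerate in each index. Every function of the $\pi_i$ has this form, by Proposition \ref{prop:dec} applied in each variable. Applying Theorem \ref{thm:comp} to one permutation at a time gives (\ref{eq:comp}) with weights $\rho^{|m_1|+\cdots+|m_r|}$ and with $2^r$ in place of $2$. If $a$ has order $k_i\ge1$ in the $i$th index, then (\ref{eq:bern}) follows as before, with $k=\sum_ik_i$ and with $\hat a$ the function of the listed cells of $m_1,\ldots,m_r$.

For the statistic $T=\sum_ia_{i,\sigma(i),\pi(i)}$ of \cite{BS}, let $Z$ be the centred sum of the independent variables $a_{i,g_1(i),g_2(i)}$. Its degenerate components are $\E[Z\mid g_1]$, $\E[Z\mid g_2]$ and the remainder, each of seminorm at most $3\|Z\|$. Hence $\E\Phi(T-\E T)\le\E\Phi(CZ)$ for every even convex $\Phi$, with an absolute constant $C$. This includes matrix valued and Banach space valued arrays.
\end{remark}

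\section{Conclusion and Open Questions}

By Theorem \ref{thm:comp}, every bound on the expectation of an even convex function of a canonical $U$-statistic of independent variables gives a bound for degenerate permutation statistics. For $n\ge4k$, Theorem \ref{thm:dec} reduces permutation statistics of order at most $k$ to Rademacher sums over independent permutations, in both directions.

Three questions are left open. The best value of $\rho$ in Theorem \ref{thm:comp} lies between $1/41$ and $1/e$, and we do not know it. We have not determined how the constants in Theorem \ref{thm:dec} must grow with $k$. In particular, we do not know whether $A(X)$ and $A(\tX)$ are comparable with a constant $C^k$. Finally, the two sides of (\ref{eq:ros}) differ by a power of $p$, and (\ref{eq:bern}) is an upper bound only. A moment formula that is sharp uniformly in $p$ cannot come from the independent model alone, by Remark \ref{rem:sharp}. Theorem \ref{thm:dec} shows that it would be enough to find one for $A(\tX_1,\ldots,\tX_k)$.

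\begin{thebibliography}{99}

\bibitem{Ada} R. Adamczak. Moment inequalities for $U$-statistics. \emph{Ann. Probab.} 34 (2006), 2288--2314.

\bibitem{Alb} M. Albert. Concentration inequalities for randomly permuted sums. arXiv:1805.03579.

\bibitem{BS} D. Banerjee and M. Sordello. A Bernstein type inequality for sums of selections from three dimensional arrays. arXiv:1907.08729.

\bibitem{BDR} B. Bercu, B. Delyon and E. Rio. \emph{Concentration Inequalities for Sums and Martingales}. Springer, 2015.

\bibitem{BG} M. Bloznelis and F. G\"otze. Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. \emph{Ann. Statist.} 29 (2001), 899--917.

\bibitem{Cha07} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138 (2007), 305--321.

\bibitem{CB} C. Cheng and R. F. Barber. Concentration inequalities for exchangeable tensors and matrix-valued data. arXiv:2601.20152.

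\bibitem{dlP} V. H. de la Pe\~na. Decoupling and Khintchine's inequalities for $U$-statistics. \emph{Ann. Probab.} 20 (1992), 1877--1892.

\bibitem{FKLM} Y. Filmus, G. Kindler, N. Lifshitz and D. Minzer. Hypercontractivity on the symmetric group. \emph{Forum Math. Sigma} 12 (2024).

\bibitem{FM} Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175 (2019), 721--782.

\bibitem{GLZ} E. Gin\'e, R. Lata\l a and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, Birkh\"auser, 2000, 13--38.

\bibitem{Hoe51} W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22 (1951), 558--566.

\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KL} P. Keevash and N. Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030.

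\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37 (2024), 245--279.

\bibitem{Kwa} S. Kwapie\'n. Decoupling inequalities for polynomial chaos. \emph{Ann. Probab.} 15 (1987), 1062--1071.

\bibitem{Pol} B. Polaczyk. Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096.

\bibitem{ZXDH} M. Zou, J. Xu, P. Ding and F. Han. Decoupling and randomization for double-indexed permutation statistics. Preprint, 2026.

\end{thebibliography}

\end{document}
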